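\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assup}[theorem]{Assumptions}
\newtheorem{algo}[theorem]{Algorithm}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{exm}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Lipschitz-Type Equilibrium Problems]{Lipschitz-Type Equilibrium Problems: Their Structure and an Optimal Inertial Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\keywords{Equilibrium problems; Lipschitz-type condition; Hilbert space; mixed variational inequality; inertial term; correction terms; optimal convergence rate}
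\subjclass[2020]{47H05, 47J20, 49J40, 60G42, 90C33}

\begin{abstract}
Extragradient methods for equilibrium problems rest on Mastroeni's Lipschitz-type condition, whose model case is a mixed variational inequality with a Lipschitz operator. We determine how far the condition reaches beyond that case. On a bounded convex subset of a real Hilbert space, every monotone Lipschitz-type bifunction equals $g(y)-g(x)+\ip{F(x)}{y-x}$ up to an error of order $r^2\log(1/r)$, where $r=\|x-y\|$, $F$ is log-Lipschitz and $g$ is semiconvex. The constants do not depend on the dimension. The logarithm is sharp, and in general $g$ cannot be made convex, even if $F$ is only required to be bounded. Already in the plane, some of these problems are not mixed variational inequalities with a Lipschitz operator. Nevertheless, on the whole monotone class, a self-adaptive extragradient method with one inertial term and two correction terms converges strongly and attains the optimal last-iterate residual rate $O(1/n)$.
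\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
\noindent In what follows, $\HH$ is a real Hilbert space and $\CC\subset\HH$ is nonempty, closed and convex. A bifunction $f:\CC\times\CC\to\R$ that vanishes on the diagonal defines the equilibrium problem \cite{BO}
\begin{equation}\label{EP}
\text{find }x^*\in\CC\text{ such that }f(x^*,y)\ge0\quad\forall y\in\CC,
\end{equation}
whose solution set we write as $EP(f,\CC)$. Quoc, Muu and Nguyen \cite{QMN} carried the extragradient method over to \eqref{EP} under Mastroeni's Lipschitz-type condition \cite{Mas}:
\begin{equation}\label{LT}
f(x,z)\le f(x,y)+f(y,z)+\frac L2\big(\|x-y\|^2+\|y-z\|^2\big)\quad\forall x,y,z\in\CC.
\end{equation}
(The usual form has two constants, and $L/2$ is the larger one.) This condition has since become the standard hypothesis for subgradient, inertial and self-adaptive versions of the method; see \cite{Hieu,ML,N} and their references. Its model case is the mixed variational inequality
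\begin{equation}\label{MVI}
f(x,y)=\ip{F(x)}{y-x}+g(y)-g(x),\qquad F\text{ Lipschitz},\quad g\text{ convex}.
\end{equation}

Inertia and correction terms are known to accelerate proximal methods for monotone inclusions. Kim \cite{Kim} used them to lower the residual of the proximal point method from $O(n^{-1/2})$ to $O(n^{-1})$, and Maing\'e \cite{Mai} obtained a related fast method. Seeking such a gain for \eqref{EP}, Nwakpa, Izuchukwu, Okeke, Uzun Ozsahin and Adamu \cite{N} started each subgradient extragradient step from
\[
w_n=y_n+\alpha(y_n-y_{n-1})+\delta(1+\alpha)(w_{n-1}-y_n)-\alpha\delta(w_{n-2}-y_{n-1}).
\]
They proved weak convergence for pseudomonotone bifunctions, and a linear rate under strong pseudomonotonicity when $\alpha=0$. Their evidence for acceleration is numerical. To our knowledge, no method has been shown to reach Kim's rate under \eqref{LT}.

For monotone problems of the form \eqref{MVI}, that rate is available through anchoring \cite{Dia,YR,LK,COZ}, most recently in the framework of Jiang and Yoon \cite{JY}. This raises a more basic question: does \eqref{LT} describe anything other than \eqref{MVI}? If it did not, the equilibrium theory would be the theory of mixed variational inequalities in another notation. The general decomposition theory of monotone operators does not answer this. Asplund's theorem \cite{BW} splits off a subdifferential, but gives no modulus of continuity for what remains, and the accelerated method of Lee, Ryu and Yun \cite{LRY} takes a splitting as given.

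We settle both questions. Our results are the following.
\begin{itemize}
\item \emph{Structure} (Theorem \ref{thm:main}). On a set of diameter $D$, every monotone Lipschitz-type problem is equivalent to an inclusion $0\in F(x)+\hat\partial g(x)$. Here $g$ is semiconvex, and $F$ has modulus of continuity $KLr(1+\log(D/r))$ with an absolute constant $K$. Monotonicity can be replaced by a weak condition that is also necessary, and which holds for every $C^1$ bifunction.
\item \emph{Sharpness} (Theorems \ref{thm:cube} and \ref{thm:plane}). The logarithm cannot be improved. There is a monotone Lipschitz-type problem on a compact convex set that is not a mixed variational inequality with any bounded $F$ and convex $g$. In the plane there is one for which no Lipschitz $F$ exists.
\item \emph{Optimal rate} (Theorem \ref{thm:rate}). The logarithm costs nothing in the convergence rate. One inertial term and two correction terms give Kim's rate, together with strong convergence, for every solvable monotone Lipschitz-type problem.
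\end{itemize}

In $\R^d$, potential theory shows that a field with bounded curl differs locally from a gradient by a log-Lipschitz field. That argument gives constants depending on $d$ and is unavailable in Hilbert space. We instead pass, by duality, to a stationary random walk, and split the walk into a forward and a backward martingale. The link between extension problems and Markov chains is due to Ball \cite{Ball}. The splitting is that of Lyons and Zheng \cite{LZ}, used for reversible chains by Naor, Peres, Schramm and Sheffield \cite{NPSS}. Our walk is not reversible, and the splitting comes from the constraint dual to $F$.

Section \ref{sec:pre} contains definitions and auxiliary lemmas. Section \ref{sec:main} proves the structure theorem. Section \ref{sec:rate} presents the method and its rate, and Section \ref{sec:ex} gives the examples that establish sharpness.

\section{Preliminaries}\label{sec:pre}
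\noindent We write $P_\CC$ for the metric projection onto $\CC$. Functions on $\CC$ are understood to equal $+\infty$ outside $\CC$.

\begin{definition}
Let $f:\CC\times\CC\to\R$ and $g:\CC\to\R$.
\begin{enumerate}
\item[i.] $f$ is \emph{monotone} if $f(x,y)+f(y,x)\le0$ for all $x,y\in\CC$.
\item[ii.] The \emph{operator of $f$} is
\[A_f(x)=\{v\in\HH: f(x,y)\ge\ip{v}{y-x}\ \ \forall y\in\CC\},\qquad x\in\CC.\]
\item[iii.] The \emph{Fr\'echet subdifferential} $\hat\partial g(x)$ consists of all $v$ such that $g(y)\ge g(x)+\ip{v}{y-x}-o(\|y-x\|)$ as $y\to x$ in $\CC$. For convex $g$ it is the usual subdifferential $\partial g(x)$.
\end{enumerate}
\end{definition}

Thus $EP(f,\CC)=A_f^{-1}(0)$, and $A_f$ records the solutions of all linear perturbations of \eqref{EP}. For the bifunction \eqref{MVI} we have $A_f=F+\partial g$. Accordingly, we say that $f$ \emph{is a mixed variational inequality with operator $F:\CC\to\HH$} if $A_f=F+\partial g$ for some convex $g$.

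\begin{lemma}[\cite{BC}]\label{lem:prox}
Let $g:\CC\to\R$ be convex and lower semicontinuous, and let $\lambda>0$, $w\in\HH$. The function $\lambda g+\frac12\|\cdot-w\|^2$ has a unique minimizer $z=\prox_{\lambda g}(w)$ on $\CC$, and
\[\lambda\big(g(y)-g(z)\big)\ge\ip{w-z}{y-z}\quad\forall y\in\CC.\]
\end{lemma}

\begin{lemma}[\cite{Xu}]\label{lem:xu}
Let $0\le a_n\le(1-\theta_n)a_{n-1}+\theta_nb_n+c_n$, where $\theta_n\in[0,1]$, $\sum\theta_n=\infty$, $\limsup b_n\le0$, $c_n\ge0$ and $\sum c_n<\infty$. Then $a_n\to0$.
\end{lemma}

\begin{lemma}\label{lem:bisect}
Let $u:\CC\times\CC\to\R$ satisfy $u(x,y)\le o(\|x-y\|)$ uniformly on each segment of $\CC$. Suppose that, for some $c\ge0$ and all $x,y\in\CC$,
\[u(x,y)\le u\big(x,\tfrac{x+y}2\big)+u\big(\tfrac{x+y}2,y\big)+c\|x-y\|^2.\]
Then $u(x,y)\le2c\|x-y\|^2$.
\end{lemma}
\begin{proof}
Bisecting $k$ times gives $u(x,y)\le2^ko(2^{-k})+c\|x-y\|^2\sum_{j<k}2^{-j}$. Let $k\to\infty$.
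\end{proof}

\begin{definition}
For a sequence $p=(p_0,\dots,p_T)$ in $\HH$ and $\rho>0$, let $N_\rho(p)$ be the largest $N$ for which there are indices $s_1<t_1\le s_2<t_2\le\dots\le s_N<t_N$ with $\|p_{t_i}-p_{s_i}\|>\rho$ for every $i$.
\end{definition}

This count is unchanged by translation and by reversal of time, and
\begin{equation}\label{subadd}
N_{\rho+\rho'}(p+p')\le N_\rho(p)+N_{\rho'}(p').
\end{equation}
We also use Huber's function
\[
\chi_\rho(r)=\int_0^r2\min\{s,\rho\}\,ds,\qquad \Phi_\rho(u)=\chi_\rho(\|u\|).
\]
It increases with $\rho$, and satisfies $\chi_{2\rho}\le2\chi_\rho$ and $\chi_\rho(2r)\le4\chi_\rho(r)$. The function $\Phi_\rho$ is convex, so
\begin{equation}\label{quasi}
\Phi_\rho(u\pm v)\le2\Phi_\rho(u)+2\Phi_\rho(v).
\end{equation}
Its gradient is twice the projection onto the ball of radius $\rho$ centred at $0$. The next lemma is a form of the classical jump inequality for martingales; compare \cite{PX}.

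\begin{lemma}\label{lem:jump}
Let $M=(M_0,\dots,M_T)$ be an $\HH$-valued martingale on a finite probability space, with differences $d_t=M_t-M_{t-1}$. Then
\[\rho^2\,\EE N_{2\rho}(M)\le2\sum_{t=1}^T\EE\Phi_\rho(d_t).\]
\end{lemma}
\begin{proof}
Since $\|\nabla\Phi_\rho(u+sd)-\nabla\Phi_\rho(u)\|\le2\min\{s\|d\|,2\rho\}$, integration over $s\in[0,1]$ gives
\[
\Phi_\rho(u+d)-\Phi_\rho(u)-\ip{\nabla\Phi_\rho(u)}{d}\le\Phi_{2\rho}(d)\le2\Phi_\rho(d).
\]
Put $U_0=0$. Put $U_t=U_{t-1}+d_t$ if this vector has norm at most $\rho$. Otherwise put $U_t=0$ and call $t$ a reset. Then
\[
\Phi_\rho(U_t)+\rho^2\mathbf 1_{\{t\text{ is a reset}\}}\le\Phi_\rho(U_{t-1})+\ip{\nabla\Phi_\rho(U_{t-1})}{d_t}+2\Phi_\rho(d_t).
\]
The inner product has mean zero. Summing over $t$, we find that $\rho^2$ times the expected number of resets is at most $2\sum_t\EE\Phi_\rho(d_t)$. If $(s,t]$ contains no reset, then $\|M_t-M_s\|=\|U_t-U_s\|\le2\rho$. Hence $N_{2\rho}(M)$ is at most the number of resets.
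\end{proof}

\section{Main Results}\label{sec:main}
Each result below specifies which of the following conditions it uses.

\begin{assup}\label{B}\
\begin{itemize}
\item[(B1)] $f(x,x)=0$ for all $x\in\CC$, and \eqref{LT} holds with a constant $L>0$;
\item[(B2)] $f(x,y)+f(y,x)\le o(\|x-y\|)$ uniformly on each segment of $\CC$;
\item[(B3)] $f(x,\cdot)$ is convex and lower semicontinuous for each $x\in\CC$;
\item[(B4)] $f$ is monotone and $EP(f,\CC)\ne\emptyset$.
\end{itemize}
\end{assup}

\begin{remark}
Condition (B2) holds for every monotone bifunction. It also holds, without any monotonicity, for every $C^1$ bifunction that vanishes on the diagonal, and for \eqref{MVI}.
\end{remark}

\begin{lemma}\label{lem:three}
Under (B1) and (B2), for all $x,y,z\in\CC$,
\[|f(x,y)+f(y,z)-f(x,z)|\le4L\max\{\|x-y\|,\|y-z\|\}^2.\]
\end{lemma}
\begin{proof}
By \eqref{LT}, Lemma \ref{lem:bisect} applies to $u(x,y)=f(x,y)+f(y,x)$ with $c=L/2$. Thus $u(x,y)\le L\|x-y\|^2$. Let $m$ be the maximum in the statement. The expression inside the absolute value is at least $-Lm^2$ by \eqref{LT}. Applying \eqref{LT} to the triple $(x,z,y)$, we see that it is at most
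\[u(y,z)+\frac L2\big(\|x-z\|^2+\|z-y\|^2\big)\le\frac72Lm^2.\qedhere\]
\end{proof}

For the rest of this section, (B1) and (B2) hold and $\CC$ has diameter $D\in(0,\infty)$. Extend $f$ to $\HH\times\HH$ by $\bar f(x,y)=f(P_\CC x,P_\CC y)$. Since $P_\CC$ is nonexpansive, for all $x,y,z\in\HH$,
\begin{equation}\label{cocycle}
|\bar f(x,y)+\bar f(y,z)-\bar f(x,z)|\le4L\min\big\{D,\max\{\|x-y\|,\|y-z\|\}\big\}^2.
\end{equation}
Define the increasing function
\[
\psi(r)=\int_0^D\chi_\rho(r)\,\frac{d\rho}\rho=
\begin{cases}r^2\big(\frac32+\log\frac Dr\big),&r\le D,\\[2pt] 2Dr-\frac12D^2,&r\ge D.\end{cases}
\]
It satisfies $\psi(r)\ge\min\{r,D\}^2$ and $\psi(2r)\le4\psi(r)$.

We first compare a path with its chord by deleting points, as in Young's integration theory \cite{Young}.

\begin{lemma}\label{lem:sew}
For every sequence $p=(p_0,\dots,p_T)$ in $\HH$ with $T\ge1$,
\[\Big|\sum_{t=1}^T\bar f(p_{t-1},p_t)-\bar f(p_0,p_T)\Big|\le16L\int_0^D\rho\,N_\rho(p)\,d\rho.\]
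\end{lemma}
\begin{proof}
Delete the interior terms one at a time. Call the larger of the distances from a term to its two current neighbours its \emph{size}, and always delete a term of least size. Let $m_j$ be the size of the $j$th deleted term. By \eqref{cocycle}, its deletion changes the sum of $\bar f$ along the path by at most $4L\min\{m_j,D\}^2$.

Fix $\rho$. Just before the first deletion with $m_j>\rho$, every remaining interior term is an endpoint of a current edge longer than $\rho$. There are at most $N_\rho(p)$ such edges. Hence $\#\{j:m_j>\rho\}\le2N_\rho(p)$, and
\[\sum_j\min\{m_j,D\}^2=\int_0^D2\rho\,\#\{j:m_j>\rho\}\,d\rho\le4\int_0^D\rho\,N_\rho(p)\,d\rho.\qedhere\]
\end{proof}

Call a finitely supported function $\nu:\HH\times\HH\to\R$ \emph{balanced} if
\begin{equation}\label{bal}
\sum_y\nu(y,x)-\sum_y\nu(x,y)=0\quad\text{and}\quad\sum_y\nu(x,y)(y-x)=0\qquad\forall x\in\HH.
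\end{equation}
These are the weights that annihilate all bifunctions $g(y)-g(x)+\ip{F(x)}{y-x}$. The following estimate is the heart of the paper.

\begin{lemma}\label{lem:key}
With $K_0=7000$, every balanced $\nu$ satisfies
\[\Big|\sum_{x,y}\nu(x,y)\bar f(x,y)\Big|\le K_0L\sum_{x,y}|\nu(x,y)|\,\psi(\|x-y\|).\]
\end{lemma}
\begin{proof}
We may assume that $\sum|\nu|=1$. Let $\nu^+$ and $\nu^-$ be the positive and negative parts of $\nu$, and let $\Psi$ be the sum on the right-hand side.

\emph{Step 1: a stationary walk.} For each pair $(x,y)$ in the support of $\nu$, draw an arrow of weight $|\nu(x,y)|$. If $\nu(x,y)>0$, the arrow is \emph{positive} and goes from $x$ to $y$. If $\nu(x,y)<0$, it is \emph{negative} and goes from $y$ to $x$. By the first condition in \eqref{bal}, the total weight leaving $x$ equals the total weight entering $x$. Denote this number by $\pi(x)$.

Draw $X_0$ from the probability distribution $\pi$. From $X_{t-1}$, follow an outgoing arrow $e_t$, chosen with probability proportional to its weight, to reach $X_t$. A path $e_1,\dots,e_T$ has probability
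\[\prod_{t=1}^T\operatorname{weight}(e_t)\Big/\prod_{t=1}^{T-1}\pi(X_t).\]
The walk is stationary, and each $e_t$ is distributed according to the weights. The formula also shows that, given $X_t$ and $e_{t+1},\dots,e_T$, the arrow $e_t$ is chosen among those entering $X_t$ with probability proportional to its weight.

\emph{Step 2: two martingales.} Write $X_t-X_{t-1}=\xi_t^++\xi_t^-$, where $\xi_t^+$ is the increment if $e_t$ is positive and is zero otherwise. The second condition in \eqref{bal} allows us to define
\[
b(x)=\frac1{\pi(x)}\sum_y\nu^+(x,y)(y-x)=\frac1{\pi(x)}\sum_y\nu^-(x,y)(y-x).
\]
A negative arrow entering $x$ comes from a pair $(x,y)$ and has increment $x-y$. Therefore, by Step 1,
\begin{equation}\label{drift}
\EE[\xi_t^+\mid X_0,e_1,\dots,e_{t-1}]=b(X_{t-1}),\qquad
\EE[\xi_t^-\mid X_T,e_T,\dots,e_{t+1}]=-b(X_t).
\end{equation}
Set
\[M_t=\sum_{s=1}^t\big(\xi_s^+-b(X_{s-1})\big),\qquad M'_t=\sum_{s=1}^t\big(\xi_s^-+b(X_s)\big).\]
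Then $(M_t)$ is a martingale, and $(M'_{T-t}-M'_T)$ is a martingale for the reversed filtration. The two drifts cancel except at the ends:
\begin{equation}\label{split}
X_t=M_t+M'_t-b(X_t)+\big(X_0+b(X_0)\big).
\end{equation}

\emph{Step 3: counting jumps.} Put $Q_\rho^\pm=\EE\Phi_\rho(\xi_t^\pm)$ and
\[Q_\rho=Q_\rho^++Q_\rho^-=\sum_{x,y}|\nu(x,y)|\,\chi_\rho(\|x-y\|).\]
Jensen's inequality and \eqref{drift} give $\EE\Phi_\rho(b(X_t))\le\min\{Q_\rho^+,Q_\rho^-\}$. By \eqref{quasi}, the mean of $\Phi_\rho$ at a difference of $M$ is at most $4Q_\rho^+$, and at a difference of $M'$ it is at most $4Q_\rho^-$. Lemma \ref{lem:jump} and invariance under time reversal now yield
\[\rho^2\,\EE\big[N_{2\rho}(M)+N_{2\rho}(M')\big]\le8TQ_\rho.\]
Moreover, $N_{2\rho}(b(X))\le2\#\{t:\|b(X_t)\|>\rho\}$, so
\[\rho^2\,\EE N_{2\rho}(b(X))\le2(T+1)Q_\rho\le4TQ_\rho.\]
From \eqref{subadd} and \eqref{split} we obtain $\rho^2\,\EE N_{6\rho}(X)\le12TQ_\rho$. Since $Q_{\rho/6}\le Q_\rho$,
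\begin{equation}\label{count}
\int_0^D\rho\,\EE N_\rho(X)\,d\rho\le432\,T\int_0^DQ_\rho\,\frac{d\rho}\rho=432\,T\,\Psi.
\end{equation}

\emph{Step 4: conclusion.} Apply Lemma \ref{lem:sew} to $X$, take expectations and divide by $T$. The quantity $\bar f(X_0,X_T)$ is bounded independently of $T$, because the walk has finitely many states. Letting $T\to\infty$ and using \eqref{count}, we get $|\EE\bar f(X_0,X_1)|\le6912\,L\Psi$. Finally,
\[
\EE\bar f(X_0,X_1)=\sum_{x,y}\nu(x,y)\bar f(x,y)+\sum_{x,y}\nu^-(x,y)\big(\bar f(x,y)+\bar f(y,x)\big).
\]
By \eqref{cocycle} with $z=x$, the last sum is at most $4L\Psi$ in absolute value.
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $K$ with the following property. Let $\CC$ have diameter $D\in(0,\infty)$, let $f$ satisfy (B1) and (B2), and put $\omega(r)=r(1+\log(D/r))$. Then there are $F:\CC\to\HH$ and $g:\CC\to\R$ such that, for all $x,y\in\CC$ and $r=\|x-y\|$,
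\begin{enumerate}
\item[(i)] $\|F(x)-F(y)\|\le KL\,\omega(r)$;
\item[(ii)] $|f(x,y)-g(y)+g(x)-\ip{F(x)}{y-x}|\le KL\,r\,\omega(r)$;
\item[(iii)] $\big|f(x,y)-g(y)+g(x)-\int_0^1\ip{F(x+t(y-x))}{y-x}\,dt\big|\le2Lr^2$.
\end{enumerate}
If (B3) also holds, then $g$ is lower semicontinuous and semiconvex, in the sense that
\begin{equation}\label{semi}
g((1-t)x+ty)\le(1-t)g(x)+tg(y)+2KL\,t(1-t)\,r\,\omega(r)\quad\forall t\in[0,1],
\end{equation}
and $A_f=F+\hat\partial g$. In particular, $EP(f,\CC)=\{x\in\CC:0\in F(x)+\hat\partial g(x)\}$.
\end{theorem}
\begin{proof}
Let $\mathcal V$ be the vector space of finitely supported functions on $\HH\times\HH$, with the seminorm on the right-hand side of Lemma \ref{lem:key}. By that lemma and the Hahn--Banach theorem, the functional $\nu\mapsto\sum\nu\bar f$ extends from the balanced functions to a functional of norm at most one on $\mathcal V$. Let $E(x,y)$ be the value of the extension at the indicator of $(x,y)$. Then
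\begin{equation}\label{Ebound}
|E(x,y)|\le K_0L\,\psi(\|x-y\|),
\end{equation}
and $\sum\nu(\bar f-E)=0$ for every balanced $\nu$.

The left-hand sides of \eqref{bal} define a linear map from $\mathcal V$ to the space of finitely supported maps $\HH\to\R\times\HH$. Its kernel consists of the balanced functions. Hence $\nu\mapsto\sum\nu(\bar f-E)$ factors through this map and a linear functional on its target. Evaluating at indicators gives
\begin{equation}\label{alg}
\bar f(x,y)-E(x,y)=g(y)-g(x)+\ell_x(y-x)\qquad\forall x,y\in\HH.
\end{equation}
Here $g:\HH\to\R$ is a function, and each $\ell_x$ is a linear functional on $\HH$, not yet known to be continuous. Replacing $g$ by $g+\ell_0$ and $\ell_x$ by $\ell_x-\ell_0$, we may assume that $\ell_0=0$.

Let $r=\|x-y\|>0$, and take any $z\in\HH$ with $\|z-y\|=r$. Add \eqref{alg} at $(x,y)$ and $(y,z)$, and subtract it at $(x,z)$. The right-hand side becomes $(\ell_y-\ell_x)(z-y)$. By \eqref{cocycle} and \eqref{Ebound},
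\[
|(\ell_y-\ell_x)(z-y)|\le4L\psi(r)+K_0L\big(2\psi(r)+\psi(2r)\big)\le(6K_0+4)L\,\psi(r).
\]
So $\ell_y-\ell_x$ is bounded, with norm at most $(6K_0+4)L\psi(r)/r$. Since $\ell_0=0$, every $\ell_x$ equals $\ip{F(x)}{\cdot}$ for some $F(x)\in\HH$. For $r\le D$ we have $\psi(r)\le\frac32r\omega(r)$, so (i) and (ii) hold with $K=9K_0+6$.

Let $u(x,y)$ be the expression inside the absolute value in (iii). By (i) and (ii), $u=o(r)$ uniformly. The terms involving $g$ and $F$ are additive along a segment. Thus Lemma \ref{lem:three} shows that $u$ and $-u$ satisfy the hypotheses of Lemma \ref{lem:bisect} with $c=L$, and (iii) follows.

Now assume (B3). By (ii), $g(y)-g(x)=f(x,y)+o(1)$ as $y\to x$, so $g$ is lower semicontinuous. For $z=(1-t)x+ty$, convexity gives $0\le(1-t)f(z,x)+tf(z,y)$. Insert (ii) on the right. The terms involving $F(z)$ cancel, and \eqref{semi} follows because $\omega$ increases on $[0,D]$. Finally, $A_f(x)$ is the Fr\'echet subdifferential at $x$ of the convex function $f(x,\cdot)$. By (ii), it equals $F(x)+\hat\partial g(x)$.
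\end{proof}

\begin{remark}\label{rem:converse}\
\begin{itemize}
\item The theorem describes the class exactly. By (iii) and Lemma \ref{lem:three}, the circulation of $F$ around any triangle of diameter $d$ in $\CC$ is at most $10Ld^2$. Conversely, take any $g$ and any continuous $F$ whose circulation around such triangles is $O(d^2)$. Every $f$ satisfying (iii), with any constant, then satisfies (B1) and (B2) for some $L$.
\item Given (B1), condition (B2) is necessary, since it follows from (i) and (ii). It is not automatic: consider $f(x,y)=\max\{y-x,2(y-x)\}$ on $[0,1]$.
\item If $\CC$ is unbounded, the theorem applies to its intersection with any closed ball. Under (B3), this does not change $A_f$ at points inside the ball.
\end{itemize}
\end{remark}

\section{Convergence Rate}\label{sec:rate}
\noindent Theorem \ref{thm:main} does not supply a Lipschitz operator, and Section \ref{sec:ex} shows that none need exist. The accelerated methods for \eqref{MVI} therefore do not cover \eqref{EP}. The following method works with $f$ directly and uses the stepsize rule of \cite{N}. In this section $\CC$ may be unbounded.

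\begin{algo}[Extragradient method with inertial and correction terms]\label{ALG}\normalfont\

\noindent\textbf{STEP 0:} Choose $z_0\in\CC$, $\lambda_1>0$ and $\mu\in(0,\frac12)$. Write $S_n=\lambda_1+\dots+\lambda_n$ and $S_0=0$. Set $w_1=p_1=z_0$ and $n=1$, and go to Step 2.

\noindent\textbf{STEP 1:} With $\alpha_n=\dfrac{\lambda_nS_{n-2}}{\lambda_{n-1}S_n}$ and $\delta_n=\dfrac{\lambda_nS_{n-1}}{\lambda_{n-1}S_n}$, compute
\[
\begin{cases}
w_n=z_{n-1}+\alpha_n(z_{n-1}-z_{n-2})+\delta_n(w_{n-1}-z_{n-1}),\\
p_n=w_n-\delta_n(w_{n-1}-y_{n-1}).
\end{cases}
\]

\noindent\textbf{STEP 2:} Compute
\[q_n=P_\CC(p_n),\qquad z_n=\prox_{\lambda_nf(q_n,\cdot)}(w_n),\qquad y_n=\prox_{\lambda_nf(z_n,\cdot)}(w_n).\]

\noindent\textbf{STEP 3:} With $\Delta_n=f(q_n,y_n)-f(q_n,z_n)-f(z_n,y_n)$, set
\[
\lambda_{n+1}=\begin{cases}\min\Big\{\lambda_n,\ \dfrac\mu2\,\dfrac{\|q_n-z_n\|^2+\|z_n-y_n\|^2}{\Delta_n}\Big\},&\Delta_n>0,\\[6pt]\lambda_n,&\text{otherwise.}\end{cases}
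\]
Increase $n$ by one and go to Step 1.
\end{algo}

By \eqref{LT}, the stepsizes are nonincreasing and bounded below by $\min\{\lambda_1,\mu/L\}$. Put
\begin{gather*}
\theta_n=\frac{\lambda_n}{S_n},\qquad t_n=\frac{\lambda_n}{\lambda_{n+1}},\qquad r_n=z_n-y_n,\\
v_n=\frac{w_n-y_n}{\lambda_n},\qquad\varepsilon_n=\ip{v_n}{y_n-z_n}-f(z_n,y_n),
\end{gather*}
with $v_0=0$ and $\varepsilon_0=0$. Induction on $n$ rewrites Step 1 in anchored form:
\begin{equation}\label{anchor}
w_n=(1-\theta_n)z_{n-1}+\theta_nz_0,\qquad p_n=w_n-(1-\theta_n)\lambda_nv_{n-1}.
\end{equation}
Lemma \ref{lem:prox}, applied to $y_n$, gives
\begin{equation}\label{cert}
f(z_n,y)\ge\ip{v_n}{y-z_n}-\varepsilon_n\qquad\forall y\in\CC,\ n\ge1.
\end{equation}
Taking $y=z_n$ shows that $\varepsilon_n\ge0$.

\begin{remark}
The form \eqref{anchor}, and the potential $V_n$ below, come from the fast extragradient method and its extensions \cite{LK,COZ,JY}. Those analyses use exact elements of the operator at $z_n$. Here $v_n$ belongs to $A_f(z_n)$ only up to the error $\varepsilon_n$, which enters the proof with a weight of order $n^2$. The next lemma shows that this error can be absorbed.
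\end{remark}

\begin{lemma}\label{lem:lyap}
Assume (B1), (B3) and (B4), and define
\[V_n=S_n\ip{v_n}{z_n-z_0}+\tfrac12S_n^2\|v_n\|^2,\qquad W_n=V_n+\frac{S_nS_{n+1}}{\lambda_{n+1}}\,\varepsilon_n.\]
Then $W_0=0$, and for $n\ge1$ and $x^*\in EP(f,\CC)$,
\begin{align}
W_n&\le W_{n-1}-\frac{1-\mu t_n(1+t_n)}{2\theta_n^2}\big(\|p_n-z_n\|^2+\|r_n\|^2\big),\label{desc}\\
W_n&\ge\tfrac12\|S_nv_n+x^*-z_0\|^2-\tfrac12\|z_0-x^*\|^2+\frac{S_n^2}{\lambda_{n+1}}\,\varepsilon_n.\label{low}
\end{align}
\end{lemma}
\begin{proof}
Lemma \ref{lem:prox}, applied to $z_n$ with $y=y_n$, gives
\[\lambda_n\varepsilon_n=\ip{w_n-z_n}{y_n-z_n}-\|r_n\|^2-\lambda_nf(z_n,y_n)\le\lambda_n\Delta_n-\|r_n\|^2.\]
By Step 3 and the inequality $\|q_n-z_n\|\le\|p_n-z_n\|$,
\begin{equation}\label{eps}
2\lambda_n\varepsilon_n\le\mu t_n\big(\|p_n-z_n\|^2+\|r_n\|^2\big)-2\|r_n\|^2.
\end{equation}

Let $d_n=v_n-(1-\theta_n)v_{n-1}$. From \eqref{anchor} we have $p_n-z_n=\lambda_nd_n-r_n$ and
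\begin{align*}
(1-\theta_n)(z_n-z_{n-1})&=\theta_n(z_0-z_n)-\lambda_nv_n+r_n,\\
z_n-z_{n-1}&=\theta_n(z_0-z_{n-1})-\lambda_nv_n+r_n.
\end{align*}
Take the inner product of the first line with $S_n^2v_n/\lambda_n$ and of the second with $S_nS_{n-1}v_{n-1}/\lambda_n$, and subtract. This gives
\begin{align*}
\frac{S_nS_{n-1}}{\lambda_n}\ip{v_n-v_{n-1}}{z_n-z_{n-1}}
&=V_{n-1}-V_n-\tfrac12S_n^2\|d_n\|^2+\frac{S_n^2}{\lambda_n}\ip{d_n}{r_n}\\
&=V_{n-1}-V_n-\frac{\|p_n-z_n\|^2-\|r_n\|^2}{2\theta_n^2}.
\end{align*}
By \eqref{cert} and monotonicity, the left-hand side is at least $-S_nS_{n-1}(\varepsilon_n+\varepsilon_{n-1})/\lambda_n$. For $n=1$ this holds because $S_0=0$. Since
\[\frac{S_nS_{n-1}}{\lambda_n}+\frac{S_nS_{n+1}}{\lambda_{n+1}}=\frac{S_n^2}{\lambda_n}(1+t_n),\]
we obtain
\[W_n\le W_{n-1}-\frac{\|p_n-z_n\|^2-\|r_n\|^2-2(1+t_n)\lambda_n\varepsilon_n}{2\theta_n^2}.\]
Inserting \eqref{eps} and using $t_n\ge1$ proves \eqref{desc}.

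Monotonicity gives $f(z_n,x^*)\le0$, so by \eqref{cert},
\begin{equation}\label{minty}
\ip{v_n}{z_n-x^*}\ge-\varepsilon_n.
\end{equation}
Substitute this into $W_n$ and complete the square to get \eqref{low}.
\end{proof}

\begin{theorem}\label{thm:rate}
Assume (B1), (B3) and (B4). For every $\lambda_1>0$, the sequence $\{z_n\}$ of Algorithm \ref{ALG} converges strongly to the solution $x^*$ nearest to $z_0$, and \eqref{cert} holds with $\|v_n\|=O(n^{-1})$ and $\varepsilon_n=O(n^{-2})$.

If $\lambda_1=\lambda\le\mu/L$ and $R=\|z_0-x^*\|$, then for all $n\ge1$,
\begin{gather}
f(z_n,y)\ge-\frac{2R}{\lambda n}\|y-z_n\|-\frac{R^2}{2\lambda n^2}\qquad\forall y\in\CC,\label{gap}\\
\|z_n-\prox_{\lambda f(z_n,\cdot)}(z_n)\|\le\frac{3R}n.\label{res}
\end{gather}
\end{theorem}
\begin{proof}
We first note that
\begin{equation}\label{dual}
EP(f,\CC)=\{x\in\CC:f(y,x)\le0\ \ \forall y\in\CC\}.
\end{equation}
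One inclusion follows from monotonicity. If $x$ lies in the right-hand set, \eqref{LT} with $z=x$ gives $f(x,y)\ge-L\|x-y\|^2$ for all $y\in\CC$. Replace $y$ by $x+t(y-x)$, use convexity, and let $t\downarrow0$ to get $f(x,y)\ge0$. By \eqref{dual} and (B3), the solution set is closed and convex, so $x^*$ is well defined.

The stepsizes have a positive limit. Hence $t_n\to1$, $S_n$ has order $n$, and $\mu t_n(1+t_n)\to2\mu<1$. By \eqref{desc}, $W_n$ is eventually nonincreasing. Then \eqref{low} gives the stated orders of $v_n$ and $\varepsilon_n$.

If $\lambda_1\le\mu/L$, the stepsize is constant and $W_n\le W_0=0$. In that case \eqref{low} yields $\|v_n\|\le2R/(\lambda n)$ and $\varepsilon_n\le R^2/(2\lambda n^2)$, which proves \eqref{gap}. For $\bar z=\prox_{\lambda f(z_n,\cdot)}(z_n)$, Lemma \ref{lem:prox} and \eqref{gap} give
\[\|z_n-\bar z\|^2\le-\lambda f(z_n,\bar z)\le\frac{2R}n\|z_n-\bar z\|+\frac{R^2}{2n^2},\]
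and \eqref{res} follows.

It remains to prove strong convergence. Since $W_n$ is bounded below, \eqref{desc} and \eqref{eps} show that $\sum n^2(\|r_n\|^2+\varepsilon_n)<\infty$. By the Cauchy--Schwarz inequality, the numbers $\gamma_n=2\|r_n\|+\sqrt{2\lambda_n\varepsilon_n}$ are summable. From \eqref{minty},
\begin{align*}
\|y_n-x^*\|^2&=\|w_n-x^*\|^2-2\lambda_n\ip{v_n}{y_n-x^*}-\lambda_n^2\|v_n\|^2\\
&\le\|w_n-x^*\|^2+2\lambda_n\varepsilon_n+\|r_n\|^2.
\end{align*}
Hence $\|z_n-x^*\|\le\|w_n-x^*\|+\gamma_n$. Together with \eqref{anchor}, this shows that $\{z_n\}$ is bounded and that
\[\|z_n-x^*\|^2\le(1-\theta_n)\|z_{n-1}-x^*\|^2+2\theta_n\ip{z_0-x^*}{w_n-x^*}+O(\gamma_n).\]
For each $y\in\CC$, monotonicity and \eqref{cert} give $\limsup f(y,z_n)\le0$. By (B3) and \eqref{dual}, every weak cluster point of $\{z_n\}$ is therefore a solution. Since $w_n-z_{n-1}\to0$ and $x^*$ is the projection of $z_0$ onto the solution set, $\limsup\ip{z_0-x^*}{w_n-x^*}\le0$. As $\sum\theta_n=\infty$, Lemma \ref{lem:xu} completes the proof.
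\end{proof}

\begin{remark}
The order in \eqref{res} is optimal. For $\CC=\HH$ and $f(x,y)=\ip{F(x)}{y-x}$, the left-hand side equals $\lambda\|F(z_n)\|$. In sufficiently high dimension, no deterministic method using $O(n)$ evaluations of a monotone $L$-Lipschitz operator can guarantee a residual of smaller order than $LR/n$ \cite{YR}.
\end{remark}

\section{Examples}\label{sec:ex}
\noindent We now show that Theorem \ref{thm:main} is sharp. The first example uses the logarithmic growth of the triangular part of the Hilbert matrix, a phenomenon studied by Kwapie\'n and Pe{\l}czy\'nski \cite{KP}.

\begin{exm}\label{ex:block}
Fix an integer $m\ge2$ and $R>0$. Put $h=R/\sqrt m$, $H_j=\sum_{i=1}^j1/i$ and $H_0=0$. Let $B$ be the $m\times m$ matrix with entries $B_{ts}=1/(t-s)$ for $t\ne s$ and zero diagonal. It is skew-symmetric, and $\|B\|\le\pi$ by Hilbert's inequality \cite{MV}. Let $|x|$ denote the coordinatewise absolute value, and put $c=hH_m(1,\dots,1)$. On the cube $[-h,h]^m$, define
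\[f_{m,R}(x,y)=\ip{c+B|x|}{|y|-|x|}.\]

The coordinates of $c+B|x|$ are nonnegative on the cube, so (B3) holds. Skew-symmetry gives $f_{m,R}(x,y)+f_{m,R}(y,x)=0$. Moreover,
\[f_{m,R}(x,z)-f_{m,R}(x,y)-f_{m,R}(y,z)=\ip{B(|x|-|y|)}{|z|-|y|},\]
so (B1) holds with $L=\pi$. We also have $|f_{m,R}|\le R^2(\pi+H_m)$ and $f_{m,R}(0,\cdot)\ge0$.

Let $\sigma_1,\dots,\sigma_m$ be independent uniform signs, and put $X_t=h(\sigma_1,\dots,\sigma_t,0,\dots,0)$, with $X_0=0$. Then
\[f_{m,R}(X_{t-1},X_t)=h^2(H_m+H_{t-1}),\qquad f_{m,R}(X_m,0)=-mh^2H_m.\]
Since $\sum_{t=1}^mH_{t-1}=m(H_m-1)$, every choice of signs gives
\begin{equation}\label{cycle}
\sum_{t=1}^mf_{m,R}(X_{t-1},X_t)+f_{m,R}(X_m,0)=R^2(H_m-1).
\end{equation}
On the other hand, for every map $F$ from the cube to $\R^m$,
\begin{equation}\label{mean}
\EE\ip{F(X_{t-1})}{X_t-X_{t-1}}=0,\qquad\EE\ip{F(0)}{X_m}=0.
\end{equation}
\end{exm}

\begin{theorem}\label{thm:cube}
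There are a compact convex set $\CC\subset\ell^2$ and a continuous bifunction $f$ satisfying (B1)--(B4) with $L=\pi$ for which the following holds. Let $F:\CC\to\ell^2$ and $g:\CC\to\R$ be arbitrary, and write $r=\|x-y\|$ and
\[E(x,y)=f(x,y)-g(y)+g(x)-\ip{F(x)}{y-x}.\]
\begin{enumerate}
\item[(a)] If $g$ is convex and $A_f\subset F+\partial g$, then $F$ is unbounded in every neighbourhood of $0$.
\item[(b)] The bound $|E(x,y)|\le\frac32r^2\log(1/r)$ fails for some pairs with arbitrarily small $r$.
\item[(c)] If $E=o(r)$ uniformly on segments, then the bound $\|F(x)-F(y)\|\le r\log(1/r)$ fails for some pairs with arbitrarily small $r$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $m_k=2^{3^k}$ and $R_k=2^{-k}$ for $k\ge1$, and identify $\ell^2$ with the Hilbert sum of the spaces $\R^{m_k}$. Let $\CC$ be the product of the cubes of Example \ref{ex:block}, and let $f$ be the sum of the $f_{m_k,R_k}$, each acting on its own block. Since $\sum R_k^2H_{m_k}<\infty$, the set $\CC$ is compact and the series converges uniformly. Conditions (B1)--(B4) pass to the sum, and $0$ is a solution. Below we work in block $k$, with all other coordinates zero, and drop the index $k$. Note that \eqref{cycle} and \eqref{mean} hold for $f$ and $F$.

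(a) For $x\in\{X_0,\dots,X_m\}$, let $a(x)$ be the vector in this block with coordinates $\sigma_s(c+B|x|)_s$. Since $\sigma_sx_s=|x_s|$, and the other blocks contribute nonnegative terms to $f(x,\cdot)$, we have $a(x)\in A_f(x)$. Also $\ip{a(x)}{y-x}=f(x,y)$ for each edge $(x,y)$ of the cycle in \eqref{cycle}. By hypothesis $a(x)-F(x)\in\partial g(x)$, so on each edge
\[f(x,y)-\ip{F(x)}{y-x}\le g(y)-g(x).\]
Sum around the cycle and take expectations. By \eqref{cycle} and \eqref{mean},
\begin{equation}\label{obst}
R^2(H_m-1)\le-\EE\ip{F(X_m)}{X_m}.
\end{equation}
Thus some point of norm $R_k$ has $\|F\|\ge R_k(H_{m_k}-1)$, and this tends to infinity with $k$.

(b) Suppose the bound holds for all small $r$. In \eqref{cycle}, replace $f(X_m,0)$ by $-f(0,X_m)$ and express each term through $g$, $F$ and $E$. The values of $g$ cancel, and the terms involving $F$ have mean zero by \eqref{mean}. For large $k$ we obtain
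\[\log m-1\le H_m-1\le\tfrac32\Big(\log\frac1h+\log\frac1R\Big)=\tfrac34\log m+3\log\frac1R.\]
This is false for large $k$, since $\log m=3^k\log2$ and $\log(1/R)=k\log2$.

(c) Suppose the bound holds for all small $r$. Then $F$ is continuous, and the proof of Theorem \ref{thm:main}(iii) applies to the pair $(F,g)$. Hence $|E|\le r^2\log(1/r)+2\pi r^2$ for small $r$, contrary to (b).
\end{proof}

\begin{remark}
Applied to a single block, \eqref{obst} and \eqref{mean} show that any mixed variational inequality representing $f_{m,R}$ has an operator that is not monotone, with Lipschitz constant at least $\log m-1$. Theorem \ref{thm:rate} solves the same problem with $L=\pi$ in every dimension. Its proximal steps are explicit: soft thresholding followed by clipping.
\end{remark}

The failure of \eqref{MVI} is not confined to high dimension. Ornstein \cite{Orn} proved that there is no constant $c$ such that
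\[\|\partial_1\partial_2\phi\|_{L^1}\le c\big(\|\partial_1^2\phi\|_{L^1}+\|\partial_2^2\phi\|_{L^1}\big)\qquad\forall\phi\in C_c^\infty(\R^2).\]
A related fact is that a bounded function need not be the curl of a Lipschitz field; see McMullen \cite{McM} and Preiss \cite{Pre}. We turn this obstruction into a monotone bifunction.

\begin{theorem}\label{thm:plane}
On the closed unit disc $\CC\subset\R^2$ there is a monotone bifunction satisfying (B1) and (B3) that is not a mixed variational inequality with a Lipschitz operator.
\end{theorem}
\begin{proof}
\emph{Step 1: smooth fields.} Fix $k\ge1$. By Ornstein's theorem, there are $\phi,\zeta\in C_c^\infty(\R^2)$ with $|\zeta|\le1$ and
\[\int\zeta\,\partial_1\partial_2\phi>k\big(\|\partial_1^2\phi\|_{L^1}+\|\partial_2^2\phi\|_{L^1}\big).\]
After subtracting from $\zeta$ a distant horizontal translate of itself, we may assume that its integral over each horizontal line is zero. Then $G(x)=(0,\int_{-\infty}^{x_1}\zeta(s,x_2)\,ds)$ is smooth, has compact support, and has curl $\zeta$. If a Lipschitz field $F$ has curl $\partial_1F_2-\partial_2F_1=\zeta$ near the support of $\phi$, integration by parts gives
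\[\int\zeta\,\partial_1\partial_2\phi=\int\big(\partial_2F_2\,\partial_1^2\phi-\partial_1F_1\,\partial_2^2\phi\big).\]
So the Lipschitz constant of $F$ exceeds $k$.

The rescaling $G\mapsto\rho\,G((\cdot-a)/\rho)$ preserves these properties and the Lipschitz constant $\ell_k$ of $G$. We thus obtain fields $G_k$ which, together with their test functions, are supported in pairwise disjoint open discs $B(a_k,\rho_k)\subset\CC$, with $\ell_k\rho_k\le2^{-k}$.

\emph{Step 2: a monotone field.} Define
\[A(x)=\sum_k\Big(G_k(x)+\frac{\ell_k}2\nabla\Phi_{\rho_k}(x-a_k)\Big).\]
The series converges uniformly. Each summand is Lipschitz, and the symmetric part of its Jacobian is positive semidefinite almost everywhere, because the second term has Jacobian $\ell_k\,\mathrm{Id}$ on $B(a_k,\rho_k)$. Hence $A$ is continuous and monotone. By Green's theorem, its circulation around any triangle is at most the area of the triangle in absolute value.

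\emph{Step 3: the bifunction.} Put $I(x,y)=\int_0^1\ip{A(x+t(y-x))}{y-x}\,dt$ and
\[f_0(x,y)=\sup_{p\in\CC}\Big\{I(x,p)+\ip{A(p)}{y-p}-\tfrac14\|x-p\|^2\Big\}.\]
This function is convex and lower semicontinuous in $y$. By monotonicity of $A$ and the circulation bound,
\[I(x,p)+\ip{A(p)}{y-p}\le I(x,p)+I(p,y)\le I(x,y)+\tfrac12\|x-p\|\,\|x-y\|.\]
This estimate and the choice $p=y$ give $|f_0(x,y)-I(x,y)|\le\frac14\|x-y\|^2$. Since $I(x,y)=-I(y,x)$, the bifunction
\[f(x,y)=f_0(x,y)+\tfrac12\ip{x}{y-x}\]
is monotone. It satisfies (B3), and the circulation bound gives (B1) with $L=5/2$. At interior points, $A_f(x)=\{A(x)+x/2\}$.

Suppose that $A_f=F+\partial g$ with $F$ Lipschitz and $g$ convex. Then $g$ is $C^1$ in the open disc, so $F$ and $A$ have the same distributional curl there. By Step 1, the Lipschitz constant of $F$ exceeds every $k$, which is impossible.
\end{proof}

\section{Conclusion}
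\noindent For monotone and for $C^1$ bifunctions on bounded sets, the Lipschitz-type condition describes a potential plus a log-Lipschitz field, with constants independent of the dimension. Neither the logarithm nor the loss of convexity can be avoided, so Lipschitz-type equilibrium problems form a strictly larger class than mixed variational inequalities with Lipschitz operators. Even so, inertial and correction terms attain the optimal rate on the whole monotone class. Our rate theorem uses monotonicity and makes no claim about pseudomonotone problems. The sharp order of the logarithm is established in infinite dimension, and we have not determined the best modulus in a fixed finite dimension.

\end{document}
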